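\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{The SAGA Staircase: Optimal Almost Sure Rates\\ for Incremental Gradient Methods With Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast SAGA converges on a typical run when the number of terms $n$ is much larger than the condition number $\kappa=n^{a}$, $a<1$. Under independent sampling, the worst-case mean squared error of an incremental gradient method decays at best like $e^{-k/n}$. We show that this barrier is caused by rare runs. With a suitable constant step size, the error bound for SAGA drops by a further factor of about $\kappa/n$ each time its gradient table has been completely rewritten. The result is a staircase with almost sure rate $e^{-(2-a+o(1))k/n}$, which is up to twice as fast. We prove a matching lower bound on every stair, valid for all methods that use gradients or proximal operators of the sampled terms. SDCA and the SDCA/Finito midpoint algorithm also attain the optimal almost sure rate.
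\end{abstract}

\section{Introduction}

The rate that Defazio, Bach and Lacoste-Julien \cite{saga} prove for SAGA stops improving once $n$ exceeds the condition number. The cause lies in the gradient table. An initial entry is still in place after $k$ steps with probability $(1-1/n)^k$, and it contributes to the expected error accordingly. On a typical run, however, no initial entry is left after about $n\ln n$ steps. We ask what SAGA does from then on, and whether any method can do better with the same samples.

We consider the minimisation of
\[
F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
over $\R^d$ or a separable Hilbert space. Each $f_i$ is convex with an $L$-Lipschitz gradient $f_i'$, the average $f$ is $\mu$-strongly convex, and $h$ is closed, proper and convex. We assume $n\ge3$, and write $\kappa=L/\mu$ and $x^*$ for the minimiser. As in \cite{saga}, the initial error is measured by
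\[
D=f(x^0)-f(x^*)-\ip{f'(x^*)}{x^0-x^*}.
\]

Section~\ref{sec:alg} states our results, which identify the best possible error on a typical run and show that SAGA attains it. Section~\ref{sec:related} compares them with the known upper and lower bounds, both of which they improve. Section~\ref{sec:impl} describes a stopping rule that makes use of the gain. The proofs are in Section~\ref{sec:theory}, and Appendix~\ref{app:mid} treats SDCA and the midpoint algorithm.

\section{SAGA and its Staircase}
\label{sec:alg}

The indices $j_1,j_2,\dots$ are independent and uniform on $\{1,\dots,n\}$, and an \emph{epoch} is $n$ steps. We use the algorithm of \cite{saga} without modification.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{SAGA.} Start with $\phi_i^0=x^0$ for all $i$. At step $k+1$, with $j=j_{k+1}$:
\begin{enumerate}
\item Set $x^{k+1}=\prox_{\gamma h}\Big(x^k-\gamma\Big[f_j'(x^k)-f_j'(\phi_j^k)+\frac1n\sum_i f_i'(\phi_i^k)\Big]\Big)$.
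\item Set $\phi_j^{k+1}=x^k$, and $\phi_i^{k+1}=\phi_i^k$ for $i\ne j$. The table holds the gradients $f_i'(\phi_i^{k+1})$.
\end{enumerate}
\end{minipage}}
\medskip

For the analysis we divide a run into \emph{rounds}. A round consists of one epoch, followed by as many steps as it takes to rewrite the whole table. Formally, $\sigma_0=0$, and $\sigma_{m+1}$ is the first $k$ such that every index occurs among $j_{\sigma_m+n+1},\dots,j_k$. The round lengths are independent and identically distributed with mean $n(1+H_n)$, where $H_n$ is the harmonic number. Let
\[
M_k=\#\{m\ge0:\sigma_m+n\le k\},\qquad \theta=2\gamma L\ln n,\qquad \lambda=1-\frac1n+\frac1{n\ln n}.
\]
We require
\begin{equation}\label{eq:step}
\gamma\ \ge\ \gamma_0:=\frac{4\ln n}{\mu n}\qquad\text{and}\qquad\theta\le\frac12 .
\end{equation}
The choice $\gamma=\gamma_0$ gives $\theta=8\kappa(\ln n)^2/n$, so it is admissible when $\kappa\le n/(16\ln^2n)$. We prove that, with probability at least $1-\delta$, simultaneously for all $k$,
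\begin{equation}\label{eq:main}
\norm{x^k-x^*}^2\ \le\ \frac{3\gamma nD}{\delta}\,\lambda^k\,\theta^{M_k}.
\end{equation}
The factor $\lambda^k$ is essentially the best rate possible in expectation. The factor $\theta^{M_k}$ is new.

To compare SAGA with other algorithms, we take $h=0$ and $x^0=0$ and define a \emph{sampling method} as follows. It is given $f_i(0)$ and $f_i'(0)$ for all $i$. At step $k$ it receives the value and gradient of $f_{j_k}$, either at a point $z$ of its choice or at $\prox_{sf_{j_k}}(z)$ for $z$ and $s>0$ of its choice. It then outputs $x^k$. Its choices may be any measurable functions of the answers so far, of private randomness, and of the entire index sequence, including future indices. The class contains SAG \cite{sag}, SAGA, Finito \cite{finito}, and the primal form of SDCA \cite{sdca,saga}.

Let $\kappa=n^{a+o(1)}\ge8$ with $0\le a<1$, and run for $k=\lfloor t\,n\ln n\rfloor$ steps, where $t>0$ is not an integer. As $n\to\infty$, the best worst-case value of $\norm{x^k-x^*}^2/(D/\mu)$ among all sampling methods is
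\begin{equation}\label{eq:stair}
\boxed{\,n^{-t-(1-a)\lceil t\rceil+o(1)}\,}\ \text{ in probability,}\qquad\text{but}\qquad n^{-t-(1-a)+o(1)}\ \text{ in expectation.}
\end{equation}
SAGA with $\gamma=\gamma_0$ attains both, for every such $t$ (Corollary~\ref{cor:stair}). The optimal convergence curve therefore has a cliff at each multiple of $n\ln n$. For example, with bounded $\kappa$ the optimal error is about $n^{-1.99}$ at $t=0.99$ and about $n^{-3.01}$ at $t=1.01$.

Over a long run the cliffs add up to a faster linear rate. Define the \emph{exponent per epoch}
\[
R_k=\frac nk\,\ln\frac1{\norm{x^k-x^*}^2}.
\]
The largest value of $\liminf_kR_k$ that a sampling method can guarantee almost surely is
\begin{equation}\label{eq:as}
2-\frac{\ln\kappa}{\ln n}+O\Big(\frac{\ln\ln n}{\ln n}\Big),
\end{equation}
and SAGA attains it (Corollary~\ref{cor:as}).

\section{Related Work}
\label{sec:related}

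Table~\ref{tab} lists the closest results that we know of, expressed as exponents per epoch.

\begin{table}[ht]
\centering\small
\begin{tabular}{|llc|}
\hline
Result & Applies to & Exponent\\
\hline
SAGA \cite{saga} & mean & $\ge1/2$\\
SDCA \cite{sdca}, midpoint algorithm \cite{thesis} & mean & $\ge1$\\
Lower bound, span methods \cite{lan} & mean & $\le1$\\
The same construction & almost every run & $O(\ln(n/\kappa))$\\
\hline
SAGA, SDCA, midpoint algorithm (this paper) & almost every run & $\ge2-a$\\
Lower bound, all sampling methods (this paper) & almost every run & $\le2-a$\\
\hline
\end{tabular}
\caption{\small Worst-case exponents for the squared error when $\kappa=n^a$, up to $o(1)$. Larger is faster.}
\label{tab}
\end{table}

\subsection*{Upper bounds}
The usual analyses contract a Lyapunov function in expectation. Markov's inequality and the Borel--Cantelli lemma transfer the same exponent to individual runs, but this route cannot give more than $1+o(1)$. Zhu, Heath and Mitra \cite{zhu} obtain high-probability bounds for SAG and SAGA directly, by bounding the age of the table entries. Their exponent is $O(1/(\kappa\ln n))$.

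We also use the fact that entries do not stay long, but we keep the martingale structure. Our Lyapunov function is the gradient-error form of the one in \cite{saga} (compare \cite{hofmann}), with weights that depend on the indices drawn so far.

\subsection*{Lower bounds}
Lan and Zhou \cite{lan} prove the barrier in expectation, for independent sampling and methods whose iterates lie in the span of past gradients. Their problem consists of $n$ separate chains. As explained in \cite[Section 3]{hannah}, it forces a relative error of $\frac1n\sum_i\varrho^{2I_{k,i}}$, where $I_{k,i}$ counts the draws of $i$ and $\varrho$ is of order $\kappa/n$. Since $I_{k,i}\sim k/n$ almost surely, this leaves room for an exponent of order $\ln(n/\kappa)$ on a long run. The bounds of \cite{arjevani,woodworth,han} do not exclude such an exponent either.

We replace the chains by a tree, on which progress requires the indices to arrive in every possible order. This closes the logarithmic gap. To dispense with the span assumption we use a random rotation and a flat region, an idea taken from Woodworth and Srebro \cite{woodworth}.

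\subsection*{SVRG}
Methods that make deterministic passes through the data are not sampling methods. Hannah et al.\ \cite{hannah} show that a tuned SVRG reaches an exponent of order $\ln(n/\kappa)$. Our lower bound shows that this advantage over independent sampling holds on almost every run.

\subsection*{Typical and average behaviour}
The distinction between typical and mean error exponents was studied for the randomised Kaczmarz method in \cite{agaskar}. It is classical for random cascades and polymers on trees \cite{kahane,derrida}, which is where the fractional moments of Appendix~\ref{app:mid} come from. The link between coupon collecting and missing subsequences, used in Lemma~\ref{lem:words}, is known in combinatorics on words \cite{hebrard,abraham}.

\section{Implementation}
\label{sec:impl}

The gain requires no change to the update, but it affects the step size and the stopping time.
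\begin{itemize}
\item The bound \eqref{eq:main} favours the smallest step size allowed by \eqref{eq:step}. Underestimating $\mu$ by a constant factor changes $\theta$ by a constant factor, and affects neither \eqref{eq:stair} nor \eqref{eq:as}.
\item The count $M_k$ depends only on the indices. It can be maintained with one bit per table entry and constant amortised work per step.
\item One should stop at the first $k$ with $\lambda^k\theta^{M_k}\le\varepsilon$. By Corollary~\ref{cor:upper}, the \emph{expected} squared error is then at most $3\gamma nD\varepsilon$. For $\gamma=\gamma_0$ and small $\varepsilon$, the expected cost is about $n\ln(1/\varepsilon)/(2-a)$ steps. With a horizon fixed in advance, the same guarantee takes about $n\ln(1/\varepsilon)$ steps.
\end{itemize}

\section{Theory}
\label{sec:theory}

We write $\E_k$ for expectation conditional on $j_1,\dots,j_k$, and set
\[
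X_k=\norm{x^k-x^*}^2,\qquad P_k=\ip{f'(x^k)-f'(x^*)}{x^k-x^*},
\]
\[
e_i^k=f_i'(\phi_i^k)-f_i'(x^*),\qquad g_i^k=f_i'(x^k)-f_i'(x^*).
\]
We need three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first collects standard estimates.

\begin{lem}\label{lem:step}
The SAGA iterates satisfy $P_k\ge\mu X_k$, $\ \frac1n\sum_i\norm{g_i^k}^2\le LP_k$, and
\[
\E_kX_{k+1}\le X_k-2\gamma(1-\gamma L)P_k+\frac{2\gamma^2}{n}\sum_i\norm{e_i^k}^2 .
\]
Moreover $X_0\le2D/\mu$ and $\sum_i\norm{e_i^0}^2\le2nLD$.
\end{lem}

The other two serve the lower bound. A \emph{word} is a finite sequence of indices in which adjacent letters differ. A word is \emph{absent at time $k$} if it is not a subsequence of $j_1,\dots,j_k$, where subsequences need not be contiguous. The empty word $\emptyset$ is never absent.

\begin{lem}\label{lem:words}
(a) Cut $j_1,\dots,j_k$ into $m$ consecutive blocks, and suppose that $Z_l\ge1$ indices are missing from block $l$. Then at least $\prod_l(Z_l-1)$ words of length $m$ are absent at time $k$.

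(b) The length $\ell_k\le k+1$ of a shortest absent word satisfies $\limsup_k\ell_k/k\le1/(n\ln n)$ almost surely.
\end{lem}

Let $\mathcal W$ be the set of words of length at most $m$, and let $N=|\mathcal W|$. For $v\ne\emptyset$, let $v^-$ be $v$ without its last letter. This makes $\mathcal W$ a tree, and we assign the edge $\{v^-,v\}$ to the function indexed by the last letter of $v$. Given orthonormal vectors $(u_w)_{w\in\mathcal W}$ in $\R^d$, put $b=\sqrt{\kappa/2}$ and
\begin{equation}\label{eq:tree}
f_j(x)=\norm{x}^2-\ip{u_\emptyset}{x}+\frac12\sum_{v\in\mathcal W\text{ ending in }j}\Big(\ip{u_{v^-}-b\,u_v}{x}-\zeta\sqrt{1+\norm x^2}\Big)_+^2 .
\end{equation}
The term in $\zeta$ creates a flat region. It widens with $\norm x$, so we need no bound on the size of the queries.

\begin{lem}\label{lem:tree}
Let $8\le\kappa\le n$ and $q=\sqrt\kappa/(5n)$. There is a $\zeta>0$, depending only on $n$, $\kappa$ and $m$, with the following properties. Each $f_j$ in \eqref{eq:tree} is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and remains so if any terms of its sum are deleted. With $h=0$ and $x^0=0$,
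\[
D\le\tfrac14,\qquad\norm{x^*}\le1,\qquad\ip{u_w}{x^*}\ge0.3\,q^{|w|}\quad\text{for all }w\in\mathcal W .
\]
\end{lem}

\subsection*{The upper bound}

\begin{thm}\label{thm:upper}
Assume \eqref{eq:step}. Define weights by $\alpha_0=1$ and
\[
\alpha_{k+1}=\begin{cases}\theta^{-1/n}\alpha_k&\text{if }\sigma_m\le k<\sigma_m+n\text{ for some }m,\\ \alpha_k&\text{otherwise.}\end{cases}
\]
Let $s(i,k)$ be the last step up to $k$ at which $i$ was drawn, or $0$ if there is none. Then the Lyapunov function
\[
T^k=\alpha_kX_k+\frac\gamma L\sum_i\alpha_{s(i,k)}\norm{e_i^k}^2
\]
satisfies $\E_kT^{k+1}\le\lambda T^k$.
\end{thm}

\begin{proof}
The $\sigma_m$ are stopping times, so $\alpha_{k+1}$ is determined by $j_1,\dots,j_k$. At step $k+1$ each entry $i$ is rewritten with probability $1/n$, in which case its error becomes $g_i^k$ and its weight becomes $\alpha_{k+1}$. By Lemma~\ref{lem:step}, the table term of $T^{k+1}$ therefore has conditional mean at most
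\[
\gamma\alpha_{k+1}P_k+\Big(1-\frac1n\Big)\frac\gamma L\sum_i\alpha_{s(i,k)}\norm{e_i^k}^2 .
\]
Adding $\alpha_{k+1}$ times the bound on $\E_kX_{k+1}$ gives
\begin{equation}\label{eq:drift}
\E_kT^{k+1}\le\alpha_{k+1}\big[X_k-\gamma(1-2\gamma L)P_k\big]
+\frac\gamma L\sum_i\Big[\Big(1-\frac1n\Big)\alpha_{s(i,k)}+\frac{\theta\,\alpha_{k+1}}{n\ln n}\Big]\norm{e_i^k}^2 .
\end{equation}

Consider the first term. Condition \eqref{eq:step} implies $\gamma L\le1/4$, $\theta\ge1/n$ and $\gamma\mu/4\ge(\ln n)/n\ge1/n$. So the bracket is at most $(1-\gamma\mu/2)X_k$, and $\alpha_{k+1}\le n^{1/n}\alpha_k\le e^{\gamma\mu/4}\alpha_k$. Since
\[
e^{\gamma\mu/4}(1-\gamma\mu/2)\le e^{\gamma\mu/4}(1-\gamma\mu/4)^2\le1-\gamma\mu/4\le\lambda,
\]
the first term is at most $\lambda\alpha_kX_k$.

For the second term, let $\sigma_m\le k<\sigma_{m+1}$. The weights are nondecreasing, so $\alpha_{k+1}\le\alpha_{\sigma_{m+1}}=\theta^{-(m+1)}$. If $m\ge1$, every entry was rewritten after step $\sigma_{m-1}+n$, when the weight had already reached $\theta^{-m}$. If $m=0$, every weight is at least $1$. In both cases
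\[
\theta\,\alpha_{k+1}\le\theta^{-m}\le\alpha_{s(i,k)}\qquad\text{for all }i .
\]
Each bracket in the sum in \eqref{eq:drift} is thus at most $\lambda\alpha_{s(i,k)}$.
\end{proof}

\begin{cor}\label{cor:upper}
Under \eqref{eq:step}, the bound \eqref{eq:main} holds for all $k$ with probability at least $1-\delta$, and almost surely
\[
\liminf_kR_k\ \ge\ R:=-n\ln\lambda+\frac{\ln(1/\theta)}{1+H_n}.
\]
The first time $K_\varepsilon$ at which $\lambda^k\theta^{M_k}\le\varepsilon$ satisfies $\E X_{K_\varepsilon}\le3\gamma nD\varepsilon$, and $\E K_\varepsilon\sim(n/R)\ln(1/\varepsilon)$ as $\varepsilon\to0$.
\end{cor}

\begin{proof}
The process $\lambda^{-k}T^k$ is a nonnegative supermartingale. We have $T^0\le2D/\mu+2\gamma nD\le3\gamma nD$, and $X_k\le\theta^{M_k}T^k$ because $\alpha_k\ge\theta^{-M_k}$. The maximal inequality gives \eqref{eq:main}, and shows that $\sup_k\lambda^{-k}T^k$ is almost surely finite. The strong law gives $M_k/k\to1/(n(1+H_n))$, so
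\[
-\frac nk\ln\big(\lambda^k\theta^{M_k}\big)\to R\qquad\text{almost surely.}
\]
This proves the bound on $R_k$, and also $K_\varepsilon/\ln(1/\varepsilon)\to n/R$. Since $K_\varepsilon\le1+\ln\varepsilon/\ln\lambda$ on every run, optional stopping and dominated convergence give the last two claims.
\end{proof}

\subsection*{The lower bound}

\begin{thm}\label{thm:lower}
Let $8\le\kappa\le n$, let $m,K\ge1$ and $\delta>0$. There is a dimension $d$ and a random problem on $\R^d$, with $h=0$, $D\le\mu/4$ and every $f_i$ $\mu$-strongly convex, that has the following property. For every fixed index sequence and every sampling method, with probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
X_k\ \ge\ \frac1{16}\sum_{\substack{w\text{ absent at time }k\\ |w|\le m}}\Big(\frac{\kappa}{25n^2}\Big)^{|w|}\qquad\text{for all }k\le K .
\end{equation}
\end{thm}

\begin{proof}
By scaling the functions we may take $\mu=1$. Use \eqref{eq:tree} with $\zeta$ from Lemma~\ref{lem:tree} and a uniformly random orthonormal family $(u_w)$. Condition on the private randomness of the method. Let $\mathcal W_k$ be the set of words in $\mathcal W$ that are not absent at time $k$.

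Suppose that $v\in\mathcal W$ ends in $j_k$. Then $v^-$ does not end in $j_k$, and so
\[
v\in\mathcal W_k\iff v^-\in\mathcal W_{k-1}\iff v^-\in\mathcal W_k .
\]
Each term in the sum defining $f_{j_k}$ thus has both of its words in $\mathcal W_k$, or neither. Let $\tilde f_k$ be $f_{j_k}$ with the terms of the second kind deleted.

Consider the simulated run in which the query at step $k$ is answered using $\tilde f_k$. Let $z^k$ be the point where $\tilde f_k$ is evaluated, that is, the query point or the output of the proximal operator. The initial data are $f_i(0)=0$ and $f_i'(0)=-u_\emptyset$. By induction, $z^k$ and $x^k$ are functions of $(u_w)_{w\in\mathcal W_k}$. Given these vectors, each $u_w$ with $w\notin\mathcal W_k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Put $\xi=\min\{\zeta/(1+b),\,q^m/40\}$. By Chebyshev's inequality and a union bound, the event
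\begin{equation}\label{eq:orth}
|\ip{u_w}{x}|\le\xi\norm x\qquad\text{for all }1\le k\le K,\ \ x\in\{z^k,x^k\},\ \ w\in\mathcal W\setminus\mathcal W_k
\end{equation}
fails with probability at most $2KN/(\xi^2(d-N))$. Choose $d$ so that this is at most $\delta$, and assume \eqref{eq:orth} from now on.

At $z^k$, the expression inside each deleted term is at most
\[
(1+b)\,\xi\norm{z^k}-\zeta\sqrt{1+\norm{z^k}^2}<0 .
\]
So $f_{j_k}$ and $\tilde f_k$ coincide near $z^k$, and have the same value and gradient there. For a proximal query, $z^k$ then also satisfies the optimality condition of the true proximal problem, which is convex. By induction the simulated run is the true run.

Fix $k\le K$. If $\norm{x^k}\le2$, then \eqref{eq:orth} (or $x^0=0$) and Lemma~\ref{lem:tree} give, for each absent $w\in\mathcal W$,
\[
\ip{u_w}{x^*-x^k}\ge0.3\,q^{|w|}-2\xi\ge\tfrac14q^{|w|}.
\]
Summing the squares gives \eqref{eq:lower}. If $\norm{x^k}>2$, then $X_k\ge1\ge\norm{x^*}^2\ge0.09\sum_{w\in\mathcal W}q^{2|w|}$, which also gives \eqref{eq:lower}.
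\end{proof}

When the indices are random, we can average over the problem. For each method this yields one fixed problem on which \eqref{eq:lower} holds with probability at least $1-\delta$.

\subsection*{Matching the bounds}

\begin{cor}[The staircase]\label{cor:stair}
Let $n\to\infty$ with $\kappa\ge8$ and $\ln\kappa/\ln n\to a\in[0,1)$. Fix $\epsilon>0$ and a non-integer $t>0$. Put $k=\lfloor t\,n\ln n\rfloor$ and $S=t+(1-a)\lceil t\rceil$.
\begin{enumerate}
\item[(i)] Uniformly over all problems, SAGA with $\gamma=\gamma_0$ has $X_k\le n^{-S+\epsilon}D/\mu$ with probability tending to one, and $\E X_k\le n^{-t-(1-a)+o(1)}D/\mu$.
\item[(ii)] For every sampling method there are problems with $D>0$ on which $X_k\ge n^{-S-\epsilon}D/\mu$ with probability tending to one. There are also such problems on which $\E X_k\ge n^{-t-(1-a)-o(1)}D/\mu$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Here $\theta=n^{a-1+o(1)}$, $\lambda^k=n^{-t+o(1)}$ and $3\gamma n=12(\ln n)/\mu$. The coupon collector's time divided by $n\ln n$ tends to one in probability, so $\sigma_m/(n\ln n)\to m$ in probability for each fixed $m$. Hence $M_k=\lceil t\rceil$ with probability tending to one, and we apply \eqref{eq:main} with $\delta=1/\ln n$. For the mean, $M_k\ge1$ once $k\ge n$, so $\E X_k\le\theta\lambda^kT^0$.

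(ii) Take $m=\lceil t\rceil$ and cut $j_1,\dots,j_k$ into $m$ blocks whose lengths differ by at most one. The number $Z_l$ of indices missing from block $l$ has mean $n^{1-t/m+o(1)}$, which tends to infinity because $t<m$. It is a sum of negatively correlated indicators, so its variance is at most its mean. With probability tending to one, therefore, $Z_l-1\ge\frac12\E Z_l$ for all $l$. Lemma~\ref{lem:words}(a) then gives at least $n^{m-t-o(1)}$ absent words of length $m$. Theorem~\ref{thm:lower} with $K=k$ and $\delta=1/n$ yields
\[
X_k\ge n^{m-t-o(1)}\,n^{-(2-a)m}=n^{-S-o(1)},
\]
and $0<D/\mu\le1/4$.

For the mean, take $m=1$ and $\delta=\frac12(1-1/n)^k$. The number of absent words of length one is at most $n$ and has mean $2n\delta$. Hence $\E X_k\ge\frac1{16}q^2(2n\delta-n\delta)=n^{-t-(1-a)+o(1)}$.
\end{proof}

\begin{cor}[The almost sure rate]\label{cor:as}
Let $8\le\kappa\le n/(16\ln^2n)$. On every problem, SAGA with $\gamma=\gamma_0$ satisfies
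\[
\liminf_kR_k\ \ge\ 2-\frac{\ln\kappa+2\ln\ln n+6}{\ln n}\qquad\text{almost surely.}
\]
For every sampling method on $\ell^2$ there is a problem, with $h=0$ and every $f_i$ $\mu$-strongly convex, on which
\[
\limsup_kR_k\ \le\ 2-\frac{\ln\kappa-4}{\ln n}\qquad\text{almost surely.}
\]
\end{cor}

\begin{proof}
We have $-n\ln\lambda\ge1-1/\ln n$, $\ 1+H_n\le\ln n+2$ and $\ln(1/\theta)\le\ln n$. The constant in Corollary~\ref{cor:upper} thus satisfies $R\ge1+(\ln(1/\theta)-3)/\ln n$. Substituting $\theta=8\kappa(\ln n)^2/n$ gives the first claim.

For the second, take $\mu=1$. For $r\ge1$, let $(f_i^{(r)})_i$ be the random problem on $\R^{d_r}$ from Theorem~\ref{thm:lower} with $m=K=r$ and $\delta=2^{-r}$, drawn independently for different $r$. On $\ell^2=\bigoplus_r\R^{d_r}$ define
\[
f_i(x)=\sum_{r\ge1}r^{-2}f_i^{(r)}(r\,x_r).
\]
The $r$th term is at most $\norm{x_r}/r+\kappa\norm{x_r}^2/2$ in absolute value, so the series converges. The scaling preserves the strong convexity and Lipschitz constants, and divides the minimiser of block $r$ by $r$.

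Condition on all blocks other than $r$. The given method then induces a sampling method for $(f_i^{(r)})_i$, because values, gradients and proximal operators separate over the blocks. By the Borel--Cantelli lemma, almost surely \eqref{eq:lower} holds for all but finitely many of these induced methods. Using block $r=k+1$ at time $k$, we get
\[
X_k\ge\frac{q^{2\ell_k}}{16(k+1)^2}\qquad\text{for all large }k .
\]
Lemma~\ref{lem:words}(b) now gives $\limsup_kR_k\le\ln(25n^2/\kappa)/\ln n$ almost surely, and $\ln25<4$. By Fubini's theorem the same holds for some fixed realisation of the blocks.
\end{proof}

\section{Limitations}

The improvement begins after about $\ln n$ epochs, so it matters only at high accuracy. Its asymptotic size is at most a factor of two, and it fades as $\kappa$ approaches $n$. We have not optimised the logarithmic factors, described the inside of a cliff, or run experiments. The lower bounds need a large dimension, and faster rates may be possible when the dimension is small. Finally, $\gamma_0$ depends on $\mu$. We do not determine the exact almost sure rate for the adaptive step size $1/(3L)$ of \cite{saga}.

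\appendix

\section{SDCA and the Midpoint Algorithm}
\label{app:mid}

Suppose that $h=0$ and that each $f_i$ is $\mu$-strongly convex. At step $k+1$, with $j=j_{k+1}$, the SDCA/Finito midpoint algorithm of \cite[Appendix A]{saga} takes $x^{k+1}=\phi_j^{k+1}$ to be the minimiser of
\[
f_j(x)+\sum_{i\ne j}\Big[\ip{f_i'(\phi_i^k)}{x}+\frac\mu2\norm{x-\phi_i^k}^2\Big].
\]
Put $\psi_i=f_i-\frac\mu2\norm\cdot^2$ and $\gamma=1/(\mu n)$. The optimality condition gives
\begin{equation}\label{eq:mid}
x^k=-\gamma\sum_i\psi_i'(\phi_i^k),\qquad x^{k+1}+\gamma\psi_j'(x^{k+1})=x^k+\gamma\psi_j'(\phi_j^k),
\end{equation}
where the first identity is taken as the definition of $x^0$. This is also the primal form of SDCA for the losses $\psi_i$ \cite[Section 3]{saga}.

This method attains \eqref{eq:as} with no step size to tune. We show that a moment of order $p<2$ already contracts at the rate $\lambda$, so that the squared error typically contracts at the rate $\lambda^{2/p}$.

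\begin{thm}
Suppose that $72\kappa\ln^3n<n$. Define $r\in(1,2)$ by $n^{2-r}=72\kappa\ln^3n$, and let $p=2/r$. The iteration \eqref{eq:mid} satisfies $\E\norm{x^k-x^*}^p=O(\lambda^k)$, and almost surely
\[
\liminf_kR_k\ \ge\ 2-\frac{\ln\kappa+3\ln\ln n+7}{\ln n}.
\]
\end{thm}

\begin{proof}
Let $\eta=1/\ln n$ and $\beta=12/\eta$. Write $v=x^k-x^*$ and $\Delta_i=\gamma(\psi_i'(\phi_i^k)-\psi_i'(x^*))$, and mark values at step $k+1$ by a superscript $+$. Define
\[
V^k=\norm v^p+\beta\sum_i\norm{\Delta_i}^p .
\]
Since $x^*=-\gamma\sum_i\psi_i'(x^*)$, the identities \eqref{eq:mid} become $v=-\sum_i\Delta_i$ and $v^++\Delta_j^+=v+\Delta_j$. Cocoercivity of $\psi_j'$ gives $\ip{v^+}{\Delta_j^+}\ge(n/\kappa)\norm{\Delta_j^+}^2$, and hence
\[
\norm{v^+}^2+\frac{2n}\kappa\norm{\Delta_j^+}^2\le\norm{v+\Delta_j}^2 .
\]
Let $B=\beta(\kappa/(2n))^{p/2}$. Then $B^r\le72\kappa/(\eta^2n)=\eta\,n^{1-r}\le(\eta/n)^{r-1}$, which says that $B^{2/(2-p)}\le\eta/n$. H\"older's inequality with exponents $2/(2-p)$ and $2/p$ gives
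\begin{equation}\label{eq:holder}
\norm{v^+}^p+\beta\norm{\Delta_j^+}^p\le\big(1+B^{2/(2-p)}\big)^{(2-p)/2}\norm{v+\Delta_j}^p\le\Big(1+\frac\eta n\Big)\norm{v+\Delta_j}^p .
\end{equation}

Next, for any vector $\Delta$,
\[
\norm{v+\Delta}^p\le\norm v^p+p\norm v^{p-2}\ip v\Delta+6\norm\Delta^p,
\]
where the middle term is zero if $v=0$. For $\norm\Delta<\norm v$ this follows from the concavity of $s\mapsto s^{p/2}$ at $s=\norm v^2$. Otherwise the left side is at most $4\norm\Delta^p$ and the middle term is at least $-2\norm\Delta^p$. Since $\E_k\Delta_j=-v/n$, combining this inequality with \eqref{eq:holder} gives
\[
\E_kV^{k+1}\le\Big(1+\frac\eta n\Big)\Big(1-\frac pn\Big)\norm v^p+\Big[\frac{12}n+\beta\Big(1-\frac1n\Big)\Big]\sum_i\norm{\Delta_i}^p\le\lambda V^k .
\]
This proves the moment bound. The nonnegative supermartingale $\lambda^{-k}V^k$ is almost surely bounded, and $X_k\le(V^k)^r$. Hence $\liminf_kR_k\ge r(1-\eta)\ge r-2\eta$, and the claim follows from $\ln72+2<7$.
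\end{proof}

\section{Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The first inequality is strong monotonicity of $f'$. The second is cocoercivity, $\norm{g_i^k}^2\le L\ip{g_i^k}{x^k-x^*}$, averaged over $i$.

Let $\bar e=\frac1n\sum_ie_i^k$. We have $x^*=\prox_{\gamma h}(x^*-\gamma f'(x^*))$, and the proximal operator is non-expansive, so
\[
X_{k+1}\le\norm{x^k-x^*-\gamma(g_j^k-e_j^k+\bar e)}^2 .
\]
Expanding the square and using $\E_ke_j^k=\bar e$ gives
\[
\E_kX_{k+1}\le X_k-2\gamma P_k+2\gamma^2\E_k\norm{g_j^k}^2+2\gamma^2\E_k\norm{e_j^k-\bar e}^2 .
\]
The last expectation is a variance, so it is at most $\frac1n\sum_i\norm{e_i^k}^2$. This gives the third inequality.

The bound on $X_0$ follows from strong convexity. The last bound is the sum over $i$ of the standard inequality
\[
\norm{e_i^0}^2\le2L\big[f_i(x^0)-f_i(x^*)-\ip{f_i'(x^*)}{x^0-x^*}\big],
\]
as in \cite[Lemma 2]{saga}.
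\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
(a) Choose each letter $w_l$ among the indices missing from block $l$, and different from the previous letter. There are at least $\prod_l(Z_l-1)$ ways to do so. In any embedding of $w_1\cdots w_m$ as a subsequence, induction on $l$ shows that $w_l$ is matched after the end of block $l$. This is impossible for $l=m$.

(b) No word of length $k+1$ is a subsequence at time $k$, so $\ell_k\le k+1$. Set $\tau_0=0$ and $w_0=1$. Let $\tau_l$ be the first time by which every index other than $w_{l-1}$ has been drawn after step $\tau_{l-1}$, and let $w_l=j_{\tau_l}$. Then $w_l\ne w_{l-1}$, and $\tau_l$ is the first occurrence of $w_l$ after $\tau_{l-1}$. By induction, any embedding of $w_1\cdots w_l$ ends at time $\tau_l$ or later. So $\ell_k\le l$ whenever $k<\tau_l$.

By symmetry, the increments $\tau_l-\tau_{l-1}$ are independent and identically distributed. Their mean is $nH_{n-1}\ge n\ln n$, and the claim follows from the strong law.
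\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
\emph{Curvature.} Let $\omega(x)=\sqrt{1+\norm x^2}$, so that $\norm{\omega'}\le1$ and $0\preceq\omega''\preceq I/\omega$. Let $c_v=u_{v^-}-bu_v$, which satisfies $\norm{c_v}^2=1+\kappa/2\le\kappa$, and let $A_v(x)=\ip{c_v}x-\zeta\omega(x)$.

The function $\frac12(A_v)_+^2$ has a locally Lipschitz gradient. The set $\{A_v=0\}$ has measure zero, because $A_v$ is analytic and $A_v(0)\neq0$. The Hessian vanishes where $A_v<0$. Where $A_v>0$ it equals
\[
(c_v-\zeta\omega')(c_v-\zeta\omega')^{T}-\zeta A_v\,\omega'' .
\]
Since $A_v\le\sqrt\kappa\,\omega$, this is within $4\zeta\sqrt\kappa$ of $c_vc_v^T$ in operator norm when $\zeta\le1$.

For the words $v$ ending in a given $j$, the pairs $\{v^-,v\}$ are disjoint, so the vectors $c_v$ are orthogonal. If $4N\zeta\sqrt\kappa\le1$, then almost everywhere
\[
I\preceq f_j''\preceq\big(2+(1+\kappa/2)+1\big)I\preceq\kappa I,
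\]
whichever terms are deleted. As the gradient is locally Lipschitz, this proves the first claim.

\emph{Size.} We have $f(0)=0$ and $f(x)\ge\norm x^2-\norm x$. Hence $\norm{x^*}\le1$ and $D=-f(x^*)\le1/4$.

\emph{The minimiser.} First take $\zeta=0$. The minimiser then lies in the span of the $u_w$, and its coordinates $y_w$ minimise
\[
\sum_wy_w^2-y_\emptyset+\frac1{2n}\sum_{v\ne\emptyset}\rho_v^2,\qquad\rho_v=(y_{v^-}-b\,y_v)_+ .
\]
Replacing every coordinate by its positive part increases none of these terms. By uniqueness, $y\ge0$, and therefore $\rho_v\le y_{v^-}$. Each word has at most $n$ children, so the optimality conditions give
\begin{align*}
1&=2y_\emptyset+\frac1n\sum_{v:\,v^-=\emptyset}\rho_v\le3y_\emptyset,\\
\frac bn(y_{w^-}-b\,y_w)\le\frac bn\rho_w&=2y_w+\frac1n\sum_{v:\,v^-=w}\rho_v\le3y_w\qquad(w\ne\emptyset).
\end{align*}
Using $b^2=\kappa/2\le n/2$, we get $y_w\ge b\,y_{w^-}/(3n+b^2)\ge q\,y_{w^-}$. Thus $y_w\ge q^{|w|}/3$.

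For $0<\zeta\le1$, the function $f$ differs from its version at $\zeta=0$ by at most $C\zeta$ on the unit ball, where $C$ depends only on $n$, $\kappa$ and $m$. Both minimisers lie in that ball, and the version at $\zeta=0$ is $2$-strongly convex. Their squared distance is therefore at most $2C\zeta$. Taking $\zeta$ small enough that $\sqrt{2C\zeta}\le q^m/30$ gives $\ip{u_w}{x^*}\ge0.3\,q^{|w|}$.
\end{proof}

\end{document}
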